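# Tractable Bayesian Learning of Trees with Correlated Edges and Tied Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Meilă and Jaakkola showed that Bayesian learning of tree belief networks takes polynomial time when the prior factors over the edges. They asked whether one can also accommodate edges that tend to occur together, or pairs of edges that share parameters. We show that one can. We introduce *sectorial priors*, which weight a tree by a principal minor of a possibly nonsymmetric matrix, and we let any number of disjoint pairs of edges have tied interaction parameters. The family is conjugate and contains the decomposable priors. Exact normalization is #P-hard, but the posterior can be sampled, and evaluated to any relative accuracy, in randomized polynomial time. With ties among three edges the problem becomes NP-hard.

## 1 Introduction

Trees are among the few graphical models for which one can average over all structures. The main theorem of [Meilă and Jaakkola, 2000], called MJ below, concerns *decomposable* priors, which have one factor per edge. For these priors and complete data, the posterior is again decomposable and a single determinant normalizes it. Later extensions, such as [Schwaller et al., 2015], admit other parameter families but keep one factor per edge.

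MJ name two kinds of knowledge that this excludes, positive association between edges and equality of the parameters of two edges, and leave their treatment open. This paper extends their theorem to a conjugate family that expresses both. The answers are accurate to a prescribed relative error. This concession is necessary, since exact computation is #P-hard for a subfamily [Matsuoka and Ohsaka, 2021].

Two lines of work already reach some nondecomposable priors. The first is the approximate counting of common bases of two matroids [OpenAI, 2026; Chen and Liu, 2026]. Chen and Liu treat coefficientwise products of log-concave polynomials, which covers the symmetric case of our priors. However, the polynomial $1+x+y+\mu xy$, which rewards a pair of edges by a factor $\mu$, is log-concave only for $\mu\le2$. The second is the method of [Alimohammadi et al., 2021], which applies to disjoint pairs with interactions of constant strength. The exponent of its running time grows with that strength.

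Ties fall outside both ranges. After $N$ observations, a tie contributes a factor that may be a positive power of $N$ or exponentially small in $N$. Our algorithm allows arbitrary repulsion and takes time polynomial in the strength of attraction.

Section 2 states the problem. Sections 3 and 4 define the priors over structures and parameters, and section 5 proves the main result, theorem 3. Section 6 enlarges the family and gives two hardness results, and section 7 concludes. The appendix proves the counting theorem on which the rest depends.

## 2 Trees and the learning problem

Let $V=\{1,\dots,n\}$ be a set of discrete variables, and let $(V,A)$ be a connected graph of $m$ candidate edges. A *structure* $E\subseteq A$ is a spanning tree, and $\theta$ denotes the parameters of a distribution that factors over it. The data $\mathcal D$ are $N$ complete independent observations. We write $z^S=\prod_{e\in S}z_e$, and $L_S$ for the principal submatrix of $L$ indexed by $S$. Numerical inputs are rational.

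We call Bayesian learning *tractable* if a randomized algorithm can do the following in time polynomial in the input size and $1/\epsilon$:

1. compute the evidence $P(\mathcal D)$, any posterior probability $P(E|\mathcal D)$ and any predictive probability $P(x|\mathcal D)$ within a factor $e^{\pm\epsilon}$, with probability at least $3/4$;
2. draw a structure from a law within total variation distance $\epsilon$ of $P(E|\mathcal D)$.

Taking medians makes the failure probability exponentially small in the number of repetitions.

## 3 Sectorial priors over tree structures

A real matrix $L$ indexed by $A$ is *$\sigma$-sectorial*, for $\sigma>0$, if

$$|\operatorname{Im} v^*Lv|\le\sigma\operatorname{Re}v^*Lv\qquad\text{for all }v\in\mathbb C^A.$$

Its principal minors are nonnegative, by (10) below. A *sectorial prior* is given by such a matrix and by weights $\beta_e>0$:

$$P_0(E)=\frac{\beta^E\det L_E}{Z(\beta,L)},\qquad Z(\beta,L)=\sum_E\beta^E\det L_E>0. \tag{1}$$

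The input includes an integer bound $\sigma\ge1$, **counted in unary**.

**Examples.** The choice $L=I$ gives the decomposable priors. Every symmetric positive semidefinite matrix is sectorial, and such matrices express repulsion, including mutual exclusion.

Skew-symmetric terms express attraction, as in nonsymmetric determinantal processes [Gartrell et al., 2019]. For any skew-symmetric $\Sigma$, the matrix $I+\Sigma$ is sectorial whenever $\sigma\ge\|\Sigma\|$. Its minor on $\{e,f\}$ is $1+\Sigma_{ef}^2$, and the attracting pairs may overlap freely.

In particular, a diagonal block

$$\begin{pmatrix}1&a\\a&1\end{pmatrix},\ a=\sqrt{1-\mu},\qquad\text{or}\qquad\begin{pmatrix}1&a\\-a&1\end{pmatrix},\ a=\sqrt{\mu-1}, \tag{2}$$

multiplies by $\mu\ge0$ the weight of every tree containing both of its edges. The second block is $a$-sectorial.

The following result takes the place of the matrix tree theorem.

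**Theorem 1** *Given a connected multigraph, weights $\beta>0$ and a $\sigma$-sectorial $L$, one can compute $Z(\beta,L)$ within a factor $e^{\pm\epsilon}$ with probability at least $3/4$. If $Z>0$, one can also sample from (1) within total variation distance $\epsilon$. The time is polynomial in the input size, $\sigma$ and $1/\epsilon$.*

The proof, in the appendix, gives the tree and the determinant separate edge sets and penalizes their disagreement. A Poincaré inequality for squared Pfaffians shows that this relaxed model can be sampled. Sectoriality then lets us tune the penalties so that the two sets agree at least half of the time.

## 4 Tied priors over tree parameters

We start from the Dirichlet prior of MJ. Its hyperparameters $N'_{uv}(ij)>0$ have consistent margins $N'_v(j)$ and total $N'$. Once $E$ is rooted, the root table and the rows of the conditional tables are independent Dirichlet vectors. The resulting law does not depend on the root. Conditioning on $\mathcal D$ adds the observed counts to the hyperparameters.

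For a vertex or edge $c$, put

$$M_c=\frac{\Gamma(N')}{\Gamma(N'+N)}\prod_{\text{cells }k}\frac{\Gamma(N'_c(k)+N_c(k))}{\Gamma(N'_c(k))}.$$

Under the Dirichlet prior, the evidence for a structure $E$ is $W_0W^E$, where

$$W_0=\prod_vM_v,\qquad W_{uv}=\frac{M_{uv}}{M_uM_v}.$$

These numbers are rational and computable in polynomial time.

**Interaction parameters.** A tie between conditional tables would depend on the root. We tie instead the log odds ratios

$$\rho_{uv}(ij)=\log\frac{\theta_{uv}(ij)\,\theta_{uv}(11)}{\theta_{uv}(i1)\,\theta_{uv}(1j)},\qquad i,j\ge2.$$

These are the edge parameters of the tree written as a Markov random field. For binary variables they are the Ising couplings, up to scale. They take the same value on the joint table and on either conditional table.

Under the Dirichlet prior, the $\rho_e$ for $e\in E$ are therefore independent. A Dirichlet vector is a normalized vector of Gamma variables, so $\rho_e$ has the law of

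$$(Jy)_{ij}=y_{ij}+y_{11}-y_{i1}-y_{1j}.$$

Here the $y_{ij}$ are independent, with densities $\exp(sy-e^y)/\Gamma(s)$ for $s=N'_e(ij)$. Let $p_e$ be the continuous positive density of $\rho_e$, and $p_e^{\mathcal D}$ its counterpart after the counts are added.

**The tied prior.** Fix disjoint pairs $\{e_j,f_j\}$ of edges whose tables have the same shape, and numbers $q_j\in[0,1]$. Each pair contained in $E$ is independently tied with probability $q_j$. A tied pair has $\rho_{e_j}=\rho_{f_j}$, and the common value has density proportional to $p_{e_j}p_{f_j}$. The other $\rho_e$ keep their laws.

Given $\rho$, the parameters keep the conditional law defined by the smooth Dirichlet density. No step refers to a root, so likelihood equivalence is preserved. Modifying a Dirichlet prior through its odds ratios is an idea found in [Rusakov and Geiger, 2001].

**Assumption 1 (Bounded tied tables)** *For a fixed constant $C$, the table of each edge in a pair has at most $C$ cells, and its hyperparameters lie in $[1/C,C]$.*

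Implied constants and the degrees of polynomials may depend on $C$. Define

$$B_j=\frac{\int p^{\mathcal D}_{e_j}p^{\mathcal D}_{f_j}}{\int p_{e_j}p_{f_j}},\qquad\kappa_j=1-q_j+q_jB_j.$$

The number $B_j$ is the Savage–Dickey ratio for the tie [Dickey, 1971].

**Lemma 2** *Under the tied prior,*

$$P(\mathcal D|E)=W_0W^E\prod_{j:\,e_j,f_j\in E}\kappa_j. \tag{3}$$

*The posterior of $\theta$ given $E$ is the tied prior with updated counts and tie probabilities $q_jB_j/\kappa_j$. Moreover,*

$$2^{-\mathrm{poly}(N)}\le\kappa_j\le O\big((N+1)^{C/2}\big),$$

*and $\kappa_j$ can be computed within a factor $e^{\pm\epsilon}$ in polynomial time.*

*Proof.* Integrate Bayes' formula for the Dirichlet prior over a level set of $\rho$. This gives

$$P(\mathcal D|\rho,E)=W_0W^E\prod_{e\in E}\frac{p_e^{\mathcal D}(\rho_e)}{p_e(\rho_e)}.$$

Neither this quantity nor the posterior of $\theta$ given $\rho$ depends on the law of $\rho$. Multiplying by the tied law of $\rho$ yields the stated posterior, and integrating yields (3).

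Given the first row and column of $y$, the entries of $Jy$ are independent. Each has density at most $s^se^{-s}/\Gamma(s)\le\sqrt s$, by Stirling's inequality. The numerator of $B_j$ is therefore at most

$$\sup p^{\mathcal D}_{e_j}\le(N+C)^{C/2}.$$

The denominator is bounded above and away from zero, by compactness of the range of the hyperparameters.

Up to a rational ratio of Gamma values, $B_j$ is a quotient of two integrals

$$\int_\Lambda\exp\sum_k(s_ky_k-e^{y_k})\,dy,\qquad 1/C\le s_k\le N+C.$$

The subspace $\Lambda=\{Jy_{e_j}=Jy_{f_j}\}$ has bounded dimension. Its unit ball contributes at least $e^{-O(N+1)}$, which gives the lower bound on $\kappa_j$. Also,

$$sy-e^y\le(s+1)^2-|y|/C-e^y/2.$$

With relative error $\epsilon$, we may thus restrict each integral to the region where every $|y_k|/C+e^{y_k}/2$ is at most $R=O((N+1)^2+\log(1/\epsilon))$. This region has diameter $O(R)$, and within unit distance of it the exponent has gradient $O(R)$. A Riemann sum with polynomially many points suffices. ∎

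Thus the data can speak exponentially strongly against a tie, but only polynomially strongly for it. Theorem 1 tolerates exactly this asymmetry.

## 5 Bayesian learning with sectorial priors and ties

One further condition makes the two priors compatible.

**Assumption 2 (Separate pairs)** *Each pair $\{e_j,f_j\}$ is a diagonal block of $L$, with unit diagonal entries.*

The two edges may still attract or repel each other, by the determinant $\mu_j$ of their block. On the unpaired edges, $L$ is an arbitrary sectorial matrix.

**Theorem 3 (Main theorem)** *Let the structure prior be sectorial, and let the parameter prior be tied, under assumptions 1 and 2. For every complete data set, the posterior is again a sectorial prior with ties, and Bayesian learning is tractable.*

*Proof.* Let $L^{\mathcal D}$ be $L$ with the block of pair $j$ replaced by the block (2) for $\mu=\mu_j\kappa_j$. By (1) and (3),

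$$P(E|\mathcal D)=\frac{(\beta W)^E\det L^{\mathcal D}_E}{Z(\beta W,L^{\mathcal D})},\qquad P(\mathcal D)=W_0\,\frac{Z(\beta W,L^{\mathcal D})}{Z(\beta,L)}. \tag{4}$$

Together with lemma 2, this proves conjugacy.

Write the off-diagonal entries of an original block as $h+s$ and $h-s$. Testing sectoriality on $v=(1,i)$ gives $|s|\le\sigma$, so $\mu_j=1-h^2+s^2\le1+\sigma^2$. By lemma 2, $L^{\mathcal D}$ is $\sigma'$-sectorial with

$$\sigma'=O\big(\sigma(N+1)^{C/4}\big).$$

In each new block, choose a rational $a$ that makes the determinant correct within a factor $e^{\pm\epsilon/(8m)}$, taking $a=1$ if $\mu_j=0$. Lemma 2 allows this in polynomial time. Each tree weight changes by a factor within $e^{\pm\epsilon/8}$.

Theorem 1 now samples the posterior and estimates both normalization constants in (4). Finally, $P(x|\mathcal D)=P(\mathcal D,x)/P(\mathcal D)$ is a ratio of two evidences. ∎

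When $L=I$ and there are no ties, both constants in (4) are determinants, and we recover the result of MJ.

## 6 A wider family, and two limits

Part of the prior need not be determinantal. Let $A_*$ be a set of unpaired edges on which $L$ has an identity diagonal block. Multiply the weight in (1) by $h(E\cap A_*)$, where $h\ge0$ is rational valued and computable in polynomial time.

**Theorem 4** *Fix $0<\delta<\pi/2$. Suppose that $\sum_Sh(S)z^S\ne0$ whenever all $z_e\neq0$ satisfy $|\arg z_e|<\pi/2+\delta$, and that one structure of positive probability is given. Then learning remains tractable in the setting of theorem 3.*

*Proof.* Let $\nu(S)$ be the total unnormalized posterior weight of the structures with $E\cap A_*=S$. Theorem 1 estimates $\nu(S)$, and samples $E$ given $S$, after we contract $S$ and delete $A_*\setminus S$. The value is zero if $S$ has a cycle or the remaining graph is disconnected.

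Consider

$$\Big(\sum_E(\beta Wx)^E\Big)\det\big(I+L^{\mathcal D}_{A\setminus A_*}\operatorname{diag}y_{A\setminus A_*}\big)\sum_{S\subseteq A_*}h(S)(\zeta y)^S.$$

This is nonzero when all $x_e,y_e$ have positive real part and $|\arg\zeta_e|<\delta$. For the first two factors, use the argument that opens the proof of lemma 9, with $\omega=1$. Apply lemma 8 to every pair $(x_e,y_e)$. It shows that $\sum_S\nu(S)\zeta^S$ is nonzero for $|\arg\zeta_e|<\delta$. By Hurwitz's theorem, the same holds after fixing any coordinates of $S$ to feasible values.

We use the following result of [Alimohammadi et al., 2021]. Suppose the generating polynomial of a distribution on $k$-element sets is nonzero when all variables lie in a fixed open sector about the positive axis. Then, for some constant $d$, the walk that removes $d$ random elements and resamples them has relaxation time $k^{O(1)}$.

Apply this to $\sum_S\nu(S)z^Sw^{A_*\setminus S}$, with half-angle $\delta/2$. Each step needs $2^d$ values of $\nu$. Estimates with inverse polynomial error therefore simulate polynomially many steps within total variation distance $\epsilon$.

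To normalize, fix the coordinates of $S$ in turn to their more frequent sampled values. The samples also supply the successive starting states. Divide the final $\nu(S)$ by the product of the estimated conditional probabilities. Empty data give the prior's constant in the same way. ∎

Neither the size of the ties nor the angle $\pi/2$ can be improved.

**Theorem 5** *Unless NP = RP, learning is not tractable in either of these cases:*

*(i) disjoint triples of edges may be tied, even with binary variables and $L=I$;*

*(ii) the angle in theorem 4 is replaced by $\pi/2-\delta$, for any fixed $0<\delta<\pi/2$.*

*Proof.* (i) Finding a spanning tree with the fewest colors is APX-hard when each color occurs on at most three edges [Brüggemann et al., 2003]. Given an instance, set all $\beta_e$ and $N'_e(ij)$ to 1. Tie the tree edges of each color with certainty, giving their common value density proportional to $\prod p_e$.

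Let the variables be distinct nonzero linear forms on $\mathbb F_2^k$, observed at all $N=2^k$ points. Every pairwise count is $N/4$, so all edges have the same $W_e$ and the same density $p=p_e^{\mathcal D}$. This density has maximum $O(\sqrt N)$ and variance $O(1/N)$. By Chebyshev's and Hölder's inequalities,

$$\int p^{\,r}=\Theta(N^{(r-1)/2})\qquad(r=1,2,3).$$

As in lemma 2, a tree with $c$ colors has weight proportional to $e^{\pm O(n)}N^{(n-1-c)/2}$.

The optimum is at least $(n-1)/3$. Relative to an optimal tree, the trees that exceed it by a factor $1+\alpha$ have total weight at most $n^ne^{O(n)}N^{-\alpha(n-1)/6}$. For a suitable $N=n^{O(1/\alpha)}$, posterior sampling is therefore a randomized approximation scheme for the coloring problem.

(ii) The six-vertex model on a 4-regular graph sums over Eulerian orientations. With weights $(a,1,1)$, a vertex contributes the coefficient of its two incoming half-edges in

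$$g_a=a(z_1z_2+z_3z_4)+(z_1+z_2)(z_3+z_4).$$

For fixed $a>2$, this sum has no fully polynomial randomized approximation scheme unless NP = RP [Cai et al., 2019].

Represent each edge of that graph by a triangle, with all triangles sharing one vertex. Force one side $e$ of each triangle by a factor $z_e$ in the polynomial of $h$. The other two sides represent the half-edges, and a spanning tree chooses exactly one of them. Include a factor $g_a$ for each vertex. With empty data, the probability of any one Eulerian orientation then determines the six-vertex sum.

It remains to check the sector. We have $g_2=2\det\sum_iz_iv_iv_i^T$ for $v_i=(1,0),(0,1),(1,\pm1)/\sqrt2$, so $g_2\neq0$ when all $\operatorname{Re}z_i>0$. For any multiaffine $g$ with this property, its root in $z_i$ has nonpositive real part. On the smaller sector it follows that $|z_i\partial_ig|\le|g|/\sin\delta$. Applying this twice bounds $2|z_1z_2|$ and $2|z_3z_4|$ by $|g_2|/\sin^2\delta$. Hence $g_a$ has no zeros there if $2<a<2+\sin^2\delta$. ∎

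## 7 Discussion

Factorization over edges is not necessary for tractable Bayesian learning of trees. Both kinds of knowledge singled out by MJ fit in one conjugate family, and the guarantee holds for every complete data set.

The algorithm is randomized and approximate, and we have not optimized its polynomial running time. Its dependence on $\sigma$ is polynomial, so the proof does not cover all matrices with $L+L^T\succeq0$. Theorems 4 and 5 also leave aside the boundary angle $\pi/2$.

## Appendix: proof of theorem 1

**Wick functions.** For $X\in\{0,1\}^k$, let $X^i$ be $X$ with coordinate $i$ flipped. Put $\nabla_if(X)=f(X)-f(X^i)$ and $s_i(X)=(-1)^{\sum_{l<i}X_l}$.

A real function $\psi$ supported on one parity class $\Omega$ is a *Wick function* if, for all $X,Y$,

$$\sum_{i:\,X_i\ne Y_i}s_i(X)s_i(Y)\,\psi(X^i)\psi(Y^i)=0. \tag{5}$$

The signs simply alternate along the coordinates where $X$ and $Y$ differ. The principal Pfaffians of any skew-symmetric matrix satisfy (5) [Dress and Wenzel, 1995]. The property is preserved by fixing a coordinate, by translating the cube, and by multiplying by $\prod_ic_i^{X_i}$.

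A *product vector* is a function $u(x)=\prod_iu_i(x_i)$. The next lemma is the real form of a device from quantum state discrimination.

**Lemma 6** [Walgate et al., 2000] *If real functions $a,b$ on a cube have equal Euclidean norms, there is an orthonormal basis of product vectors $u$ with $|\langle u,a\rangle|=|\langle u,b\rangle|$.*

*Proof.* Let $a_0,a_1,b_0,b_1$ be the restrictions along the first coordinate. The quadratic form

$$\|v_0a_0+v_1a_1\|^2-\|v_0b_0+v_1b_1\|^2$$

has trace zero, so it vanishes on both vectors of some orthonormal basis of $\mathbb R^2$. For each of these vectors $v$, apply induction to $v_0a_0+v_1a_1$ and $v_0b_0+v_1b_1$, and tensor the resulting basis with $v$. ∎

**Lemma 7** *Let $\psi\not\equiv0$ and $\phi$ be Wick functions on the same parity class $\Omega\subset\{0,1\}^k$, and let $K\ge1$. Suppose that $0<\phi(X')^2\le K\phi(X)^2$ whenever $X,X'\in\Omega$ differ in at most two coordinates. Let $\pi\propto\psi^2\phi^2$. Then every $f$ on the whole cube satisfies*

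$$\operatorname{Var}_\pi f\le K^2k^2\,\mathcal E(f),\qquad\mathcal E(f)=\sum_i\mathbb E_\pi(\nabla_if)^2.$$

*Proof.* We split on the first coordinate, as in the decomposition method of [Jerrum, Son, Tetali and Vigoda, 2004]. Let $\pi_0,\pi_1$ be its probabilities and $\mathbb E_0,\mathbb E_1$ the conditional expectations. It suffices to prove

$$\pi_0\pi_1(\mathbb E_1f-\mathbb E_0f)^2\le K^2k\,\mathcal E(f). \tag{6}$$

Indeed, induction and the law of total variance then give the constant $K^2((k-1)^2+k)\le K^2k^2$. Assume $\pi_0\pi_1>0$.

Write $\psi_j(x)=\psi(j,x)$, and likewise $\phi_j$. Put $a=\psi_0\phi_0$ and $b=\psi_1\phi_1$. Let $\tau(x)$ be the bit for which $(\tau(x),x)\in\Omega$. For $i\ge2$ define

$$c_i(x)=s_i(x)\big[\psi_0(x^i)\phi_1(x)+\psi_0(x)\phi_1(x^i)\big],$$

$$d_i(x)=s_i(x)\big[\psi_1(x^i)\phi_0(x)+\psi_1(x)\phi_0(x^i)\big],$$

and $\chi_i(x)=(-1)^{\tau(x)+x_i}$. None of these three functions depends on $x_i$.

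Applying (5) at $(0,x)$ and $(1,y)$ gives

$$\psi_1(x)\psi_0(y)=\sum_{i:\,x_i\ne y_i}s_i(x)s_i(y)\,\psi_0(x^i)\psi_1(y^i).$$

There are three cases.

- If $\tau(x)=1$ and $\tau(y)=0$, multiply by $\phi_1(x)\phi_0(y)$ to get $b(x)a(y)=\sum_{x_i\ne y_i}c_i(x)d_i(y)$.
- If $\tau(x)=0$ and $\tau(y)=1$, use the identity for $\phi$ with $x,y$ exchanged, and multiply by $\psi_0(x)\psi_1(y)$. The same sum now equals $a(x)b(y)$.
- If $\tau(x)=\tau(y)$, both products vanish.

When $x_i\ne y_i$, we have $\tau(x)-\tau(y)=(x_i-y_i)(\chi_i(x)+\chi_i(y))/2$. The three cases therefore combine into

$$b(x)a(y)-a(x)b(y)=\sum_{i\ge2}(x_i-y_i)\,\frac{\chi_i(x)+\chi_i(y)}2\,c_i(x)d_i(y). \tag{7}$$

Put $F(x)=f(0,x)$. If $u$ is a product vector and $c,d$ do not depend on coordinate $i$, summing over $x_i,y_i$ shows that

$$\sum_{x,y}u(x)u(y)F(x)(x_i-y_i)c(x)d(y)=\langle u,x_ic\nabla_iF\rangle\,\langle u,(1-x_i)d\rangle. \tag{8}$$

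Lemma 6 gives a product basis and signs $\varepsilon_u$ with $\langle u,b\rangle/\|b\|=\varepsilon_u\langle u,a\rangle/\|a\|$. Multiply (7) by $\varepsilon_uu(x)u(y)F(x)$ and sum over $x,y,u$. By Parseval's identity, the left side becomes

$$\frac{\|a\|}{\|b\|}\langle Fb,b\rangle-\frac{\|b\|}{\|a\|}\langle Fa,a\rangle=\|a\|\|b\|(\mathbb E_1F-\mathbb E_0F).$$

On the right, use (8) with $(c,d)=(\chi_ic_i,d_i)$ and $(c_i,\chi_id_i)$. Cauchy–Schwarz in $u$ gives

$$\|a\|\|b\|\,|\mathbb E_1F-\mathbb E_0F|\le\sum_{i\ge2}\|x_ic_i\nabla_iF\|\;\|(1-x_i)d_i\|. \tag{9}$$

Each pair $\{x,x^i\}$ contains one point with each value of $\tau$. Hence

$$\|x_ic_i\nabla_iF\|^2=\sum_{\tau(x)=0}\psi_0(x)^2\phi_1(x^i)^2(\nabla_iF(x))^2\le K\|a\|^2\,\mathbb E_0(\nabla_if)^2.$$

Similarly, $\|(1-x_i)d_i\|^2\le K\|b\|^2$. Since $\mathbb E_0F=\mathbb E_0f$ and $\mathbb E_1F=\mathbb E_1f-\mathbb E_1\nabla_1f$, inequality (9) yields

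$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\mathbb E_1(\nabla_1f)^2}+K\sum_{i\ge2}\sqrt{\mathbb E_0(\nabla_if)^2}.$$

Squaring and applying Cauchy–Schwarz to these $k$ terms proves (6). ∎

Consider the chain that flips a uniform coordinate of $X$ to reach $Y$, then moves to $Y^i$ with probability proportional to $\pi(Y^i)$. It is a two-stage Gibbs sampler, so it is reversible with nonnegative spectrum. Its Dirichlet form is $\mathcal E(f)/k$ when $f$ is extended by $f(Y)=\mathbb E[f(X)|Y]$. By lemma 7, its spectral gap is at least $1/(K^2k^3)$.

**A relaxed model.** Fix $0<t\le1$ and positive weights $\lambda_e$. Give a spanning tree $E$ and an arbitrary set $E'\subseteq A$ the weight

$$(\beta\lambda)^E\,(1/\lambda)^{E'}\det L_{E'}\;t^{|E\triangle E'|}.$$

Call the total $Z_t(\lambda)$. The terms with $E=E'$ sum to $Z=Z(\beta,L)$ for every $\lambda$. A similar disagreement penalty is used with Chen and Liu's results in [Rayudu et al., 2026].

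We put this model in the form of lemma 7. Write $L=R\Delta R^T+L^{\rm skew}$, with rational matrices and $\Delta$ positive diagonal, and set

$$\Sigma=\begin{pmatrix}L^{\rm skew}&R\\-R^T&0\end{pmatrix}.$$

Restrict the first block to $E'$ and add $\Delta^{-1}$ to the zero block. Computing the determinant by a Schur complement, and again by expansion in the added diagonal, gives

$$\det L_{E'}=\sum_U\Delta^U\operatorname{Pf}(\Sigma_{E'\cup U})^2. \tag{10}$$

Here $U$ ranges over sets of columns of $R$.

Next fix a spanning tree $E_0$. Multiply the reduced oriented incidence matrix by the inverse of its $E_0$ columns, obtaining $[I\ \,Q]$. Its maximal minors are $\pm1$ on spanning trees and zero elsewhere. So $\operatorname{Pf}(\Sigma'_{E\triangle E_0})^2$ is the indicator of spanning trees, where

$$\Sigma'=\begin{pmatrix}0&Q\\-Q^T&0\end{pmatrix}.$$

Encode $X=(E,E',U)$ by at most $3m$ bits, with the two copies of each edge adjacent. Let $\psi$ be the principal Pfaffian of $\Sigma'\oplus\Sigma$, translated by $(E_0,\emptyset,\emptyset)$ and multiplied by the square root of $(\beta\lambda)^E(1/\lambda)^{E'}\Delta^U$. On its parity class put $\phi=t^{|E\triangle E'|/2}$.

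To verify (5) for $\phi$, we may assume that $X,Y$ both lie outside that class. If they differ in both copies of an edge, the two corresponding terms cancel. Any other flip exchanges the states of $X$ and $Y$ on one edge or one bit of $U$. The remaining terms thus have equal magnitudes. They are even in number and alternate in sign, so they cancel too.

Lemma 7 applies with $K=t^{-2}$. The weights $\psi^2\phi^2$ are computable rationals, and the state $(E_0,\emptyset,\emptyset)$ has probability at least $2^{-\rm poly}$. The relaxed model can therefore be sampled within distance $\epsilon$ in time polynomial in its description, $1/t$ and $\log(1/\epsilon)$.

**Controlling disagreements.** Let $\mathbb H$ be the open right half-plane. We need a standard contraction lemma of the type in [Lieb and Sokal, 1981].

**Lemma 8** *Let $P_{00}+P_{10}x+P_{01}y+P_{11}xy$ have coefficients that are polynomials on a connected open set $\mathcal U$. If it has no zeros on $\mathbb H^2\times\mathcal U$, then $P_{00}+P_{11}$ is identically zero or has no zeros on $\mathcal U$.*

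*Proof.* Put $p=P_{00}+P_{11}$ and $q=P_{10}+P_{01}$. Substitute $x=y=(1+u)/(1-u)$ and multiply by $(1-u)^2$. The result has constant term $p+q$, coefficient $p-q$ at $u^2$, and no roots with $|u|<1$. So $p+q\ne0$ and $|p-q|\le|p+q|$. Hence $(p+q)+s(p-q)\ne0$ for $0\le s<1$. Let $s\to1$ and apply Hurwitz's theorem. ∎

Let $p_e^+$ and $p_e^-$ be the probabilities of $e\in E\setminus E'$ and $e\in E'\setminus E$ in the relaxed model.

**Lemma 9** *For every $\lambda$ and $e$, we have $p_e^+p_e^-\le t^2(1+\sigma^2)/4$.*

*Proof.* Let $\cot\gamma=\sigma$ with $0<\gamma<\pi/2$, and put $\omega=e^{i\gamma}$.

The polynomial $g(z)=\sum_E(\beta\lambda z)^E$ is the determinant of a reduced Laplacian. If all $z_f\in\omega\mathbb H$, the quadratic form of that matrix takes values in $\omega\mathbb H$ on nonzero vectors. So $g(z)\ne0$.

Likewise, $\ell(z)=\det(I+L\operatorname{diag}(z/\lambda))$ is nonzero when all $z_f\in\bar\omega\mathbb H$. Indeed, $v^*Lv$ lies in the closure of $\omega\mathbb H$, so $v^*(\operatorname{diag}(\lambda/z)+L)v\in\omega\mathbb H$ for $v\neq0$.

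For every $f\ne e$, replace $z_f$ in $g$ by

$$\frac{t+z_f}{1+tz_f}=t+\frac{1-t^2}{t+1/z_f},$$

and multiply by $1+tz_f$. The substitution maps $\omega\mathbb H$ into itself, so the resulting polynomial $\tilde g$ has no zeros there. Its coefficients include the disagreement penalties on all edges but $e$.

Apply lemma 8 to $\tilde g(\omega x)\ell(\bar\omega y)$ for every $f\ne e$. What remains is

$$Z_{00}+Z_{10}\,\omega x+Z_{01}\,\bar\omega y+Z_{11}xy,$$

where $Z_{00},tZ_{10},tZ_{01},Z_{11}$ are the total weights of the four states of $e$. This polynomial is not identically zero, so it has no zeros on $\mathbb H^2$.

We may assume $Z_{10}Z_{01}>0$. At $x=re^{i\alpha}/Z_{10}$ and $y=re^{-i\alpha}/Z_{01}$, its value is

$$Z_{00}+2r\cos(\gamma+\alpha)+r^2\frac{Z_{11}}{Z_{10}Z_{01}}.$$

For every $r>0$, this is positive at $\alpha=0$ and nonzero for $0\le\alpha<\pi/2$. It is therefore nonnegative at $\alpha=\pi/2$. Minimizing over $r$ gives

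$$Z_{10}Z_{01}\le\frac{Z_{00}Z_{11}}{\sin^2\gamma}\le\frac{(1+\sigma^2)Z_t(\lambda)^2}4.$$

Multiply by $t^2/Z_t(\lambda)^2$. ∎

**The algorithm.** We learn the auxiliary weights from samples, in the spirit of [Jerrum, Sinclair and Vigoda, 2004]. Set

$$\eta=\frac1{12m},\qquad t=\frac{\eta}{2(1+\sigma)},$$

so that $p_e^+p_e^-\le\eta^2/16$. Start from $\lambda=\mathbf 1$ and repeat:

1. Estimate every $p_e^\pm$ within additive error $\eta$.
2. Stop if all estimates are at most $2\eta$.
3. Otherwise choose one that exceeds $2\eta$. Halve $\lambda_e$ if it estimates $p_e^+$, and double $\lambda_e$ if it estimates $p_e^-$.

When we halve $\lambda_e$, we have $p_e^+>\eta$ and hence $p_e^-<\eta/16$. The total $Z_t(\lambda)$ is multiplied by

$$1-p_e^+/2+p_e^-<1-\eta/4.$$

Doubling is symmetric.

Choose $b$, polynomial in the input size, such that $Z_t(\mathbf 1)\le2^b$ and either $Z=0$ or $Z\ge2^{-b}$. Since $Z_t(\lambda)\ge Z$, more than $8b/\eta$ updates imply $Z=0$, and we then return zero.

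Otherwise the loop stops with $\Pr(E\ne E')\le6m\eta=1/2$. Conditioned on $E=E'$, the law of $E$ is exactly (1), so rejection sampling produces the required sample.

Finally, $Z=Z_t(\lambda)\Pr(E=E')$, and the second factor can be estimated directly. For the first, $Z_1(\lambda)=g(\mathbf 1)\ell(\mathbf 1)$ is a product of two determinants. Put $t_0=1$ and

$$t_{j+1}=\max\{t,(1-\tfrac1{2m})t_j\}.$$

This reaches $t$ in $O(m\log(1/t))$ steps. Each ratio $Z_{t_{j+1}}(\lambda)/Z_{t_j}(\lambda)$ is the mean of $(t_{j+1}/t_j)^{|E\triangle E'|}\in[1/2,1]$ under the relaxed model at $t_j$.

By Hoeffding's inequality, polynomially many samples make all the estimates sufficiently accurate, with total failure probability at most $\min(\epsilon,1)/8$. All numbers have polynomial bit length, and $1/t=O(m\sigma)$. This proves theorem 1. ∎
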